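# Optimal rates of composite iterative schemes for maximal monotone operators and the UMD property

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we determine how fast a deterministic composite scheme, which uses the Bregman resolvents of $N\ge2$ maximal monotone operators in cyclic order, can reduce their mean residual when they have a common zero in the unit ball. The space is $X=L^p([0,1];E)$, where $E$ is superreflexive and $1<p<\infty$. Suppose that the resolvent parameters may be chosen freely, and that either $N$ is large or each resolvent may be repeated during its turn. We prove that the best worst-case residual after $n$ cycles has exact order $\beta_n/n$, where $\beta_n$ is the UMD constant of $E$ for martingales with $n$ differences. Hence the rate $1/n$ is attainable in $X$ if and only if $E$ is a UMD space. For two operators with repetitions, $n$ times the best residual tends to one quarter of the UMD constant. If the order is free and $N\to\infty$, the randomized UMD constants take the place of $\beta_n$. We also obtain matching bounds for subgradient schemes for a system of Lipschitz convex minimization problems in $X$. The optimal schemes come from a minimax theorem and are not explicit.

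**AMS Subject Classification:** 47H05, 47J25, 46B09, 90C60

**Keywords:** Maximal monotone operator, Composite scheme, Bregman resolvent, UMD space, Martingale transform, Oracle complexity

## Introduction

Let $X$ be a real reflexive Banach space, and let $B$ and $B^*$ be the closed unit balls of $X$ and $X^*$. For a maximal monotone operator $A:X\to2^{X^*}$ with graph $G(A)$, the *residual* of a point $w$ is
$$r_A(w)=\inf\{\|w-u\|+\|u^*\|:(u,u^*)\in G(A)\}.$$
This function is 1-Lipschitz and vanishes exactly at the zeros of $A$. If $A$ is the normal cone operator of a closed convex set, then $r_A$ is the distance to that set. Given $A_1,\dots,A_N$ with a common zero in $B$, we seek a point with small mean residual
$$\frac1N\sum_{i=1}^N r_{A_i}(w). \tag{1.1}$$

The basic tool for such problems is the proximal point algorithm of Martinet [1] and Rockafellar [2]. In a Banach space, it is run with the resolvent $\mathrm{Res}^f_{\lambda A}=(\nabla f+\lambda A)^{-1}\circ\nabla f$ of a Legendre function $f$ (see [3]). Reich and Sabach [4] found a common zero by evaluating $N$ resolvents in parallel. In 2011, Cholamjiak, Cho and Suantai [5] evaluated them one after another, starting from $C_1=X$:
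$$\begin{cases}y_n=\mathrm{Res}^f_{\lambda_n^NA_N}\circ\cdots\circ\mathrm{Res}^f_{\lambda_n^1A_1}(x_n+e_n),\\ C_{n+1}=\{z\in C_n:D_f(z,y_n)\le D_f(z,x_n+e_n)\},\\ x_{n+1}=P^f_{C_{n+1}}(x_1).\end{cases} \tag{1.2}$$
Here $D_f$ and $P^f$ are the Bregman distance and projection. They proved strong convergence when $e_n\to0$, the parameters stay away from zero and $f$ is suitably regular. Their theorem does not say how many cycles a composite scheme needs, or how this number depends on the space.

Sharp rates are known in Hilbert spaces. For one operator and a fixed parameter, the residual rate $1/n$ was attained by Kim [6] and shown to be optimal by Park and Ryu [7]. For an average of $N$ Lipschitz convex functions, Woodworth and Srebro [8], building on [9], showed that the deterministic complexity with proximal evaluations has order $N/\varepsilon$. For cyclic subgradient methods, the standard estimate after $n$ cycles is $n^{-1/2}$ [10,11].

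In Banach spaces, Nemirovski and Yudin [12] treated a single function on $\ell^p$. Martingale type governs online linear optimization [13], and Foster, Rakhlin and Sridharan [14] connected adaptive regret bounds with the UMD (unconditional martingale differences) property. In the online setting, however, the adversary's answers need not come from any fixed family of operators.

Motivated by these results, we identify the optimal rate of composite schemes in $X=L^p([0,1];E)$ for every superreflexive $E$. When repetitions are allowed or $N$ is large, this rate is $\beta_n/n$ (Theorem 3.1). For two operators with repetitions, the best worst-case value $e(2,n)$ of (1.1) after $n$ cycles satisfies
$$\lim_{n\to\infty}4n\,e(2,n)=\text{the UMD}_p\text{ constant of }E, \tag{1.3}$$
whether this constant is finite or not. In scalar $L^p$, the limit is therefore Burkholder's constant $\max\{p-1,1/(p-1)\}$. To our knowledge, no characterization of UMD spaces by the complexity of a feasibility or zero-finding problem has been published.

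We then show that schemes with a free order and many operators are governed by the randomized UMD constants (Theorem 3.2). Finally, we treat a system of convex minimization problems (Theorem 3.3) and show that every rate $n^{-\theta}$, $0<\theta<1$, is the optimal one in some uniformly convex space (Example 3.4).

Several ideas in the proofs are borrowed. The passage from a game to martingales by a minimax theorem comes from online learning [13,15]. Resisting oracles come from [12], and their division into rounds from [8]. The use of Lyapunov's theorem in Lemma 2.5 follows the reproduction of the Haar system by Lindenstrauss and Pełczyński [16]. Aldous [17] related the unconditional structure of $L^p(E)$ to the UMD property.

## Preliminaries and lemmas

Throughout, $1<p<\infty$ is fixed and all Banach spaces are nonzero. We call $f:X\to\mathbb R$ *admissible* if it satisfies the hypotheses of [5]: it is Legendre, and it is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. Put
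$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
Total convexity on bounded sets means that
$$\nu_K(t):=\inf\{D_f(y,x):x\in K,\ \|y-x\|=t\}>0$$
for all bounded $K$ and $t>0$. Since $D_f(\cdot,x)$ is convex and vanishes at $x$, we get
$$\|y-x\|\le t+\frac{t}{\nu_K(t)}D_f(y,x),\qquad x\in K,\ y\in X,\ t>0. \tag{2.1}$$
Every superreflexive space carries an admissible function, for instance the square of an equivalent uniformly convex and uniformly smooth norm.

**Lemma 2.1.** [3,4,18] *Let $f$ be admissible. Then $\nabla f$ is bounded and uniformly continuous on bounded sets. If $A$ is maximal monotone with a zero $z$ and $\lambda>0$, then $\mathrm{Res}^f_{\lambda A}$ is single-valued and defined on $X$, and $y=\mathrm{Res}^f_{\lambda A}(x)$ satisfies*
$$\nabla f(x)-\nabla f(y)\in\lambda Ay,\qquad D_f(z,y)+D_f(y,x)\le D_f(z,x).$$

By this lemma and (2.1), for each $R>0$ there is $R'$ such that all resolvents of all maximal monotone operators with a zero in $B$ map $RB$ into $R'B$.

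**Lemma 2.2.** *Let $f$ be admissible and $R,\delta>0$. There is $\eta>0$ with the following property. If $A$ is maximal monotone with a zero in $B$, and $(y_k,y_k^*)\in G(A)$ satisfy $\|y_k\|\le R$ and $\|y_k^*\|\le\eta$, then $r_A(\bar y)\le\delta$ for every convex combination $\bar y$ of the $y_k$.*

*Proof.* Put $u=\mathrm{Res}^f_A(\bar y)\in R'B$ and $u^*=\nabla f(\bar y)-\nabla f(u)\in Au$. Monotonicity gives
$$\langle u^*,y_k-u\rangle\le\langle y_k^*,y_k-u\rangle\le\eta(R+R').$$
Averaging, we obtain $D_f(u,\bar y)\le\langle u^*,\bar y-u\rangle\le\eta(R+R')$. By (2.1) and the uniform continuity of $\nabla f$, both $\|u-\bar y\|$ and $\|u^*\|$ tend to zero with $\eta$, uniformly in the data. ∎

All martingales below are defined on finite probability spaces, and the initial $\sigma$-field need not be trivial. For a martingale $(M_j)_{j=0}^n$ with values in a Banach space $E$, write $d_j=M_j-M_{j-1}$. Let $\varepsilon_j$ be independent random signs, independent of the martingale. Taking suprema over all martingales with $\|M_n\|_p\le1$, define
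$$\beta_n=\sup\Big\|\sum_{j=1}^n(-1)^jd_j\Big\|_p,\qquad \beta_n^+=\sup\Big\|\sum_{j=1}^n\varepsilon_jd_j\Big\|_p,\qquad \gamma_n=\sup\sum_{j=1}^n\|d_j\|_p .$$
These sequences are nondecreasing and subadditive. By merging consecutive differences of equal sign, we see that $\beta_n$ bounds the transform by any $n$ signs. Hence
$$1\le\beta_n^+\le\beta_n\le\gamma_n\le2n .$$

The spaces $E$ and $L^p([0,1];E)$ have the same three sequences. Indeed, the first space embeds isometrically in the second. Conversely, a martingale whose values are simple functions is an $E$-valued martingale on a finite product space, with the same $L^p$ norms, and simple functions are dense.

The number $\beta=\sup_n\beta_n$ is the usual $\mathrm{UMD}_p$ constant, and $E$ is a *UMD space* if $\beta<\infty$ (see [19, Chapter 4]). Allowing $M_0\ne0$ does not change this constant: multiplication by an independent sign turns $M_0$ into a martingale difference, and its coefficient $0$ is the mean of $1$ and $-1$. The condition $\sup_n\beta_n^+<\infty$ is Garling's randomized property $\mathrm{UMD}^+$ [20].

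We use two further facts. For $E=\mathbb R$, Burkholder [21] proved that $\beta=\max\{p-1,1/(p-1)\}$. For superreflexive $E$, there are $C$ and $q<\infty$ such that $(\sum_j\|d_j\|_p^q)^{1/q}\le C\|M_n\|_p$ for all martingales, and one can take $q=\max\{2,p\}$ when $E=\mathbb R$ (see [22]). Thus, for superreflexive $E$,
$$\gamma_n/n\le Cn^{-1/q}. \tag{2.2}$$

The next lemma turns a martingale inequality into a deterministic rule.

**Lemma 2.3.** *Let $X$ be reflexive and $S:B^T\to[0,\infty)$ convex and continuous. Suppose that $\mathbb E\,S(x_1,\dots,x_T)\le\sigma$ for every $B$-valued martingale $(x_t)$. For each $\tau>0$, there is a rule that chooses $x_t\in B$ as a function of $\phi_1,\dots,\phi_{t-1}$ such that*
$$S(x_1,\dots,x_T)+\tau\sum_{t=1}^T\langle\phi_t,x_t-z\rangle\le\sigma+\tau\gamma_T(X) \tag{2.3}$$
*for all $\phi_1,\dots,\phi_T\in B^*$ and $z\in B$.*

*Proof.* The set of rules is a product of copies of $B$. It is convex, and compact in the product of the weak topologies. For fixed $(\phi_1,\dots,\phi_T,z)$, the left side of (2.3) is a convex, norm-continuous function of finitely many coordinates of the rule, so it is lower semicontinuous.

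Its expectation under a finitely supported probability $\mu$ on $(B^*)^T\times B$ is therefore convex and lower semicontinuous in the rule, and affine in $\mu$. For such a function, Fan's minimax theorem [23] allows us to interchange the minimum over the compact convex set of rules and the supremum over $\mu$. So it suffices to find, for each $\mu$, a rule that satisfies (2.3) in expectation.

Take $x_t=\mathbb E_\mu(z\mid\phi_1,\dots,\phi_{t-1})$ for $1\le t\le T+1$, and put $x_t=0$ on histories of probability zero. This is a $B$-valued martingale, so $\mathbb E S\le\sigma$. Moreover,
$$\mathbb E\langle\phi_t,x_t-z\rangle=\mathbb E\langle\phi_t,x_t-x_{t+1}\rangle\le\|x_{t+1}-x_t\|_p,$$
and the sum of these bounds is at most $\gamma_T(X)$. ∎

An extremal martingale may act very unevenly in time. A random delay corrects this.

**Lemma 2.4.** *Let $k,L\ge1$ and $\zeta>0$. In each of the following cases, there is an $E$-valued martingale $(V_r)_{r=0}^L$ on a finite probability space $\Omega$, with $\|V_L\|_p\le1$, that has the stated property.*

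*(a) If $\zeta<\beta_k/(L+k-1)$, then some functional $\Xi$ of norm at most one on $L^p(\Omega;E)$ satisfies $\langle\Xi,V_r-V_{r-1}\rangle=(-1)^r\zeta$ for $1\le r\le L$.*

*(b) If $\zeta<\beta_k^+/(2(L+2k-1))$, then $\|\sum_rb_rV_r\|_p\ge\zeta\sum_r|b_r|$ for all real $b_0,\dots,b_L$.*

*(c) If $\zeta<\gamma_k/(L+k-1)$, then $\|V_r-V_{r-1}\|_p\ge\zeta$ for $1\le r\le L$.*

*Proof.* Choose $(M_j)_{j=0}^k$ with $\|M_k\|_p\le1$, nearly extremal for the relevant constant. Put $M_j=M_0$ for $j<0$ and $M_j=M_k$ for $j>k$. The auxiliary random variables below are independent of each other and of $M$, and they are included in the initial $\sigma$-field. Conditionally on them, $V$ is $M$ read at nondecreasing times. Hence $V$ is a martingale and $\|V_L\|_p\le1$.

For (a) and (c), let $s$ be uniform on $\{1-k,\dots,L-1\}$ and put $V_r=M_{r-s}$. For $1\le r\le L$, the index $r-s$ takes each of the values $1,\dots,k$ with probability $1/(L+k-1)$. By Jensen's inequality,
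$$\|V_r-V_{r-1}\|_p\ge\frac1{L+k-1}\sum_j\|d_j\|_p,$$
which gives (c). Let $\xi$ be a norm-one functional that norms $\sum_j(-1)^jd_j$, and define $\langle\Xi,Y\rangle=\mathbb E_s[(-1)^s\langle\xi,Y(s,\cdot)\rangle]$. Then $\|\Xi\|\le1$ and
$$\langle\Xi,V_r-V_{r-1}\rangle=\frac{(-1)^r}{L+k-1}\Big\|\sum_j(-1)^jd_j\Big\|_p .$$
Scaling $\Xi$ down gives (a).

For (b), put
$$P_{2j}=M_j,\qquad P_{2j-1}=M_{j-1}+\tfrac12(1+\varepsilon_j)d_j\qquad(j\in\mathbb Z).$$
Only $\varepsilon_1,\dots,\varepsilon_k$ matter here. Let $s$ be uniform on $\{1-2k,\dots,L-1\}$ and put $V_r=P_{r-s}$. Set $b_r=0$ for $r\notin\{0,\dots,L\}$. For fixed $s$, the part of $\sum_rb_rV_r$ that is odd under $\varepsilon\mapsto-\varepsilon$ equals $\frac12\sum_jb_{s+2j-1}\varepsilon_jd_j$. Taking the odd part does not increase the norm, and the signs of the coefficients can be absorbed in the $\varepsilon_j$. Thus
$$\Big\|\sum_rb_rV_r\Big\|_p\ge\frac12\,\mathbb E_s\Big\|\sum_{j=1}^k|b_{s+2j-1}|\varepsilon_jd_j\Big\|_p\ge\frac{\sum_r|b_r|}{2(L+2k-1)}\Big\|\sum_{j=1}^k\varepsilon_jd_j\Big\|_p .$$
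This proves (b). ∎

A *realization* of a finite $\sigma$-field $\mathcal F$ is a partition of $[0,1]$ into measurable sets $U_a$, indexed by the atoms of $\mathcal F$, with $|U_a|=\mathbb P(a)$. The *copy* of an $\mathcal F$-measurable function $Y$ is $\widetilde Y=\sum_aY(a)1_{U_a}$. Copies preserve joint distributions.

**Lemma 2.5.** *Let $(V_r)$ be a martingale with filtration $(\mathcal F_r)$ and values in a Banach space $Z$. Let a realization of $\mathcal F_{r-1}$ and a finite set $\Phi$ of continuous linear functionals on $L^q([0,1];Z)$ be given, where $1<q<\infty$. Then there is a realization of $\mathcal F_r$, with $U_b\subset U_a$ whenever $b\subset a$, such that $\Phi$ annihilates $\widetilde V_r-\widetilde V_{r-1}$.*

*Proof.* Put $\Delta=V_r-V_{r-1}$. Consider Lebesgue measure and the signed measures $U\mapsto\langle\phi,v1_U\rangle$, where $\phi\in\Phi$ and $v$ is a value of $\Delta$. These finitely many measures are absolutely continuous. By Lyapunov's theorem, a nonatomic measure with values in $\mathbb R^d$ has convex range. We can therefore split each $U_a$ into sets $U_b$, $b\subset a$, which carry the fraction $\mathbb P(b\mid a)$ of each of these measures. For $\phi\in\Phi$,
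$$\langle\phi,\widetilde\Delta\rangle=\sum_a\Big\langle\phi,\Big(\sum_{b\subset a}\mathbb P(b\mid a)\Delta(b)\Big)1_{U_a}\Big\rangle=0 .\qquad∎$$

## Optimal convergence theorems

Fix an admissible function $f$ on $X$. An *instance* is a family $A_1,\dots,A_N$ of maximal monotone operators with a common zero in $B$. An *evaluation* consists in choosing $i$, $\lambda>0$ and $x\in X$, and receiving $\mathrm{Res}^f_{\lambda A_i}(x)$. A *scheme* makes a prescribed number of evaluations and then outputs a point $w$. Each of its choices is a deterministic function of the earlier answers, and no restriction is placed on this function. The *error* of a scheme is the supremum of (1.1) over all instances.

A scheme is *composite with $n$ cycles and $m$ repetitions* if it runs $n$ times through the list $1,\dots,N$ and makes $m$ successive evaluations of each operator during its turn. For example, $n$ steps of (1.2) form such a scheme with $m=1$. Let $e(N,n,m)$ be the infimum of the errors of these schemes, and put $e(N,n)=\inf_me(N,n,m)$.

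**Theorem 3.1.** *Let $E$ be a real superreflexive Banach space, $X=L^p([0,1];E)$, and $f$ an admissible function on $X$.*

*(i) There is a sequence $\omega_T\to0$, depending only on $E$, $p$ and $f$, such that for all $N,n\ge2$ and $m\ge1$,*
$$\frac{\beta_n}{63n}\le e(N,n,m)\le\frac{2\beta_n}{n}+\omega_{Nnm}. \tag{3.1}$$

*(ii) We have $\lim_{n\to\infty}4n\,e(2,n)=\beta\in[1,\infty]$.*

*(iii) The following are equivalent: $E$ is a UMD space; $e(N,n)=O(1/n)$ for some, or for every, $N\ge2$; and $\limsup_{N\to\infty}e(N,n,1)=O(1/n)$.*

*Proof.* The proof has five steps. Steps 1 and 3 do not assume a cyclic order, and they will be used again.

**Step 1.** *From a schedule to a scheme.*

A *schedule* consists of indices $i_1,\dots,i_T$ and weights $0\le\alpha_t\le2N/T$ such that $\sum_{t:i_t=i}\alpha_t=1$ for each $i$. For $x_1,\dots,x_T\in B$, put
$$w_i=\sum_{t:i_t=i}\alpha_tx_t,\qquad S(x_1,\dots,x_T)=\min_{w\in B}\frac1N\sum_i\|w_i-w\|. \tag{3.2}$$
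The minimum exists by weak compactness, and $S$ is convex, continuous and at most one. Let $\sigma\le1$ be the supremum of $\mathbb ES$ over $B$-valued martingales. We claim that some scheme with indices $i_1,\dots,i_T$ has error at most $\sigma+\omega_T$, where $\omega_T\to0$ is independent of $N$ and of the schedule.

Choose $R\ge1$ such that all resolvents of all instances map $B$ into $RB$, and let $c$ be the diameter of $\nabla f(RB)$. Put $\kappa=(\gamma_T/T)^{1/2}$, which tends to zero by (2.2). Take $\eta$ from Lemma 2.2 with $\delta=1/T$, and put $\lambda=c/\eta$. Use the rule of Lemma 2.3, with $\tau=1/(T\kappa)$, to run
$$\begin{cases}x_t=x_t(\phi_1,\dots,\phi_{t-1}),\\ y_t=\mathrm{Res}^f_{\lambda A_{i_t}}(x_t),\\ \phi_t=(\nabla f(x_t)-\nabla f(y_t))/c\in B^*.\end{cases} \tag{3.3}$$
The output is a minimizer $w$ in (3.2).

Let $z\in B$ be a common zero. Since $\eta\phi_t\in A_{i_t}y_t$, monotonicity gives
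$$\langle\phi_t,x_t-z\rangle\ge\langle\phi_t,x_t-y_t\rangle\ge D_f(y_t,x_t)/c\ge0.$$
Hence (2.3) implies both
$$S\le\sigma+\kappa\qquad\text{and}\qquad\frac1T\sum_tD_f(y_t,x_t)\le c\kappa(1+\kappa).$$
By (2.1),
$$\frac1T\sum_t\|x_t-y_t\|\le\omega'_T:=\inf_{a>0}\Big(a+\frac{ac\kappa(1+\kappa)}{\nu_B(a)}\Big),$$
and $\omega'_T\to0$. Put $\bar y_i=\sum_{t:i_t=i}\alpha_ty_t$. Lemma 2.2 yields
$$r_{A_i}(w)\le\|w-w_i\|+\|w_i-\bar y_i\|+1/T.$$
We average over $i$ and use $\alpha_t\le2N/T$. The claim follows with $\omega_T=\kappa+2\omega_T'+1/T$.

**Step 2.** *The upper bound for composite schemes.*

Let $T=Nnm$. Label the evaluations lexicographically by $(k,i,l)$, where $k$ is the cycle, $i$ the operator and $l$ the repetition. For $i\ge2$, use the weight $1/((n-1)m)$ if $k<n$, and the weight zero if $k=n$. For $i=1$, use $1/((n-1)m)$ if $1<k<n$, and half of this if $k\in\{1,n\}$. This is a schedule, and for $i\ge2$,
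$$w_i-w_1=\frac1{(2n-2)m}\sum_{l=1}^m\sum_{k=1}^{n-1}\big[(x_{k,i,l}-x_{k,1,l})-(x_{k+1,1,l}-x_{k,i,l})\big].$$
If $(x_t)$ is a $B$-valued martingale, then each inner sum is an alternating transform of a $B$-valued martingale with $2n-2$ differences. Taking $w=w_1$ in (3.2) and applying Step 1, we get
$$\sigma\le\frac{N-1}N\cdot\frac{\beta_{2n-2}}{2n-2}\le\frac{2\beta_n}n,\qquad e(N,n,m)\le\sigma+\omega_{Nnm}. \tag{3.4}$$

**Step 3.** *A hard instance.*

Consider any scheme, and divide its evaluations into consecutive rounds $0,\dots,L$ of prescribed lengths. Let $(V_r)_{r=0}^L$ be an $E$-valued martingale with $\|V_L\|_p\le1$, and let $0<\rho<1$. We construct an instance with the following property.

Let $I_r$ be the set of indices used in round $r$, let $w$ be the output, and put $\delta_i=r_{A_i}(w)$. Then there are convex combinations
$$W_i=\sum_{r=0}^La_{ir}V_r+t_iV_L,\qquad a_{ir}=0\ \text{ if }i\notin I_r,$$
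such that, for all $i,j$,
$$t_i\le\frac{3\delta_i}\rho,\qquad\|W_i-W_j\|_p\le\frac{1+\rho}{1-\rho}(\delta_i+\delta_j). \tag{3.5}$$

We answer the evaluations as they arrive and record one functional for each. At the start of round $0$, we realize $\mathcal F_0$ arbitrarily. At the start of round $r\ge1$, we realize $\mathcal F_r$ by Lemma 2.5, with $\Phi$ the set of functionals recorded so far. In either case, put $u_r=(1-\rho)\widetilde V_r\in X$.

Suppose that $(i,\lambda,x)$ is requested in round $r$. The polytope
$$C_i^r=\operatorname{conv}\{u_s:s\le r,\ i\in I_s\}$$
is already determined and contains $u_r$. We answer with $y=P^f_{C_i^r}(x)$ and record $\phi=\nabla f(x)-\nabla f(y)$. Then $\phi$ attains its maximum over $C_i^r$ at $y$.

After the output $w$ is given, put $F=\operatorname{span}\{w,u_0,\dots,u_L\}$. Choose finitely many functionals in $B^*$ that norm $F$ up to the factor $1+\rho$. Since $X$ is infinite-dimensional, some unit vector $v$ is annihilated by these functionals and by all recorded ones. In particular,
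$$\|y\|\le(1+\rho)\|y+tv\|,\qquad y\in F,\ t\in\mathbb R. \tag{3.6}$$
Define
$$z=u_L+\rho v\in B,\qquad C_i=\operatorname{conv}\big(\{u_r:i\in I_r\}\cup\{z\}\big),$$
and let $A_i$ be the normal cone operator of $C_i$. These operators have the common zero $z$.

If $\phi$ was recorded in round $r$ for the index $i$, then it takes the same value at $u_r,u_{r+1},\dots,u_L$ and $z$. Consequently,
$$\max_{C_i}\phi=\max_{C_i^r}\phi. \tag{3.7}$$
So $\phi$ is normal to $C_i$ at the answer $y$, that is, $y=\mathrm{Res}^f_{\lambda A_i}(x)$. All the answers are thus correct for this instance, and the scheme outputs $w$ on it.

Let $c_i=\sum_ra_{ir}u_r+t_iz$ be a point of $C_i$ nearest to $w$, so that $\|w-c_i\|=\delta_i$. The point $c_i'=c_i-\rho t_iv$ lies in $F$ and is the copy of $(1-\rho)W_i$. By (3.6), we have $\|w-c_i'\|\le(1+\rho)\delta_i$. This gives the second inequality in (3.5). It also gives $\rho t_i=\|c_i-c_i'\|\le3\delta_i$, which is the first.

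**Step 4.** *The lower bound for composite schemes.*

Divide each cycle into two rounds, the first of which contains the turns of $1,\dots,\lfloor N/2\rfloor$. Thus $L=2n-1$. Let $k\ge1$ and $\zeta=\beta_k/(2n+k)$. Apply Step 3 to the martingale of Lemma 2.4(a).

The value of $\langle\Xi,V_r\rangle$ depends only on the parity of $r$, and it is larger by $\zeta$ for even $r$. If $i\le\lfloor N/2\rfloor<j$, then $W_i$ gives total weight $1-t_i$ to even indices, while $W_j$ gives them none. Hence
$$\zeta(1-t_i)=\langle\Xi,W_i-W_j\rangle\le\|W_i-W_j\|_p .$$
By (3.5),
$$1\le\Big(\frac{1+\rho}{(1-\rho)\zeta}+\frac3\rho\Big)(\delta_i+\delta_j).$$
Summing over $\lfloor N/2\rfloor$ disjoint pairs $(i,j)$, we obtain
$$e(N,n,m)\ge\frac{\lfloor N/2\rfloor}N\Big(\frac{1+\rho}{1-\rho}\cdot\frac{2n+k}{\beta_k}+\frac3\rho\Big)^{-1}. \tag{3.8}$$
Take $k=n$ and $\rho=1/2$. Since $\beta_n\le2n$, the expression in parentheses is at most $21n/\beta_n$. Also $\lfloor N/2\rfloor/N\ge1/3$. Together with (3.4), this proves (i).

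**Step 5.** *The limit and the characterization.*

For $N=2$ and fixed $k$ and $\rho$, inequality (3.8) gives
$$\liminf_{n\to\infty}4n\,e(2,n)\ge\frac{1-\rho}{1+\rho}\,\beta_k .$$
Letting $\rho\to0$ and $k\to\infty$, we see that the lower limit is at least $\beta$. Letting $m\to\infty$ in (3.4) gives $4n\,e(2,n)\le n\beta/(n-1)$. This proves (ii).

By (3.1), both $e(N,n)$ and $\limsup_{N\to\infty}e(N,n,1)$ lie between $\beta_n/(63n)$ and $2\beta_n/n$. This proves (iii). ∎

Next, we drop the cyclic order. Let $e^+(N,n)$ be the infimum of the errors of all schemes with $Nn$ evaluations, whose indices may be chosen adaptively.

**Theorem 3.2.** *Let $E$, $X$ and $f$ be as in Theorem 3.1, and let $n\ge1$. Then*
$$e^+(N,n)\ge\frac{\beta_n^+}{100n}\quad\text{for all }N\ge2,\qquad\limsup_{N\to\infty}e^+(N,n)\le\frac{2\beta_n^+}n .$$
*In particular, this upper limit is $O(1/n)$ if and only if $E$ has the property $\mathrm{UMD}^+$.*

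*Proof.* **Step 1.** *The lower bound.*

Divide the evaluations into $3n$ rounds of length at most $\lfloor N/2\rfloor$, so that $L=3n-1$ and $|I_r|\le N/2$. Take the martingale of Lemma 2.4(b) with $k=n$ and $\zeta=\beta_n^+/(10n)\le1/5$. Apply Step 3 of the preceding proof with $\rho=1/2$. Then
$$3(\delta_i+\delta_j)\ge\|W_i-W_j\|_p\ge\zeta\Big(\sum_r|a_{ir}-a_{jr}|-t_i-t_j\Big). \tag{3.9}$$
For each $r$, at least half of the numbers $a_{ir}$ vanish. Hence
$$\frac1{N^2}\sum_{i,j}|a_{ir}-a_{jr}|\ge\frac1N\sum_ia_{ir}.$$
Let $\bar\delta$ and $\bar t$ be the means of the $\delta_i$ and the $t_i$. By (3.5), we have $\bar t\le6\bar\delta$. Averaging (3.9) over all pairs gives
$$6\bar\delta\ge\zeta(1-3\bar t)\ge\zeta(1-18\bar\delta).$$
Since $\zeta\le1/5$, it follows that $\bar\delta\ge\zeta/10$.

**Step 2.** *The upper bound.*

Fix an integer $h\ge1$, let $N\ge h^n$, and put $N'=h^n\lfloor N/h^n\rfloor$. Label the first $N'$ operators by words $a=(a_1,\dots,a_n)\in\{1,\dots,h\}^n$, using each word equally often. The schedule has $n$ passes, and all weights equal $1/n$. In pass $k$, visit the labelled operators in nondecreasing order of $a_k$, and then the unlabelled ones. Thus each pass contains $h$ segments of length $N'/h$.

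Let $(x_t)$ be a $B$-valued martingale, and let $v_{k,b}$ be its value at the first step of segment $b$ in pass $k$. Put
$$\widehat w_a=\frac1n\sum_kv_{k,a_k},\qquad w=\frac1{nh}\sum_{k,b}v_{k,b}.$$
Fix a position within a segment. The $nh$ increments from the starts of the segments to this position are among the differences of a $B$-valued martingale with fewer than $2nh$ steps. Their expected norms therefore sum to at most $\gamma_{2nh}$. Summing over the $N'/h$ positions, and writing $a(i)$ for the label of $i$, we get
$$\frac1{N'}\sum_{i\le N'}\mathbb E\|w_i-\widehat w_{a(i)}\|\le\frac{\gamma_{2nh}}{nh}.$$

Now let $a$ and $a'$ be independent uniform words. Exchanging $a_k$ and $a_k'$ preserves their joint distribution. By Jensen's inequality,
$$\mathbb E\|\widehat w_a-w\|\le\mathbb E\|\widehat w_a-\widehat w_{a'}\|=\frac1n\,\mathbb E\Big\|\sum_k\varepsilon_k\big(v_{k,\max(a_k,a_k')}-v_{k,\min(a_k,a_k')}\big)\Big\|.$$
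For fixed $a$ and $a'$, the increments on the right are the odd-numbered differences of a $B$-valued martingale with $2n-1$ steps. Adding the other differences with independent signs cannot decrease the expected norm. So the right side is at most $\beta^+_{2n-1}/n\le2\beta_n^+/n$. Including the unlabelled operators, we obtain
$$\sigma\le\frac{2\beta_n^+}n+\frac{\gamma_{2nh}}{nh}+\frac{2h^n}N. \tag{3.10}$$
Apply Step 1 of Theorem 3.1. Let $N\to\infty$, and then let $h\to\infty$, using (2.2). ∎

We now turn to a system of convex minimization problems. An instance consists of 1-Lipschitz convex functions $g_1,\dots,g_N:X\to\mathbb R$, each with a selection of subgradients. An evaluation at $(i,x)$ returns $g_i(x)$ and the selected subgradient. With $g=\frac1N\sum_ig_i$, the quantity (1.1) is replaced by $g(w)-\min_Bg$. A *parallel scheme with $n$ rounds* evaluates each function once per round and chooses all the points of a round before it receives any of their answers. The *optimal error* of a class of schemes is the infimum of their errors.

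**Theorem 3.3.** *Let $E$ be a real reflexive Banach space, $X=L^p([0,1];E)$ and $N,n\ge2$.*

*(i) For composite schemes with $n$ cycles and $m\ge1$ repetitions, and with $T=Nnm$, the optimal error lies between*
$$\max\Big\{\frac{\beta_n}{63n},\frac{\gamma_T}{4T}\Big\}\qquad\text{and}\qquad\frac{2\beta_n}n+\frac{2\gamma_T}T .$$

*(ii) For arbitrary schemes with $T=Nn$ evaluations, the optimal error is at least $\max\{\beta_n^+/(100n),\gamma_T/(4T)\}$. If $E$ is superreflexive, its upper limit as $N\to\infty$ is at most $2\beta_n^+/n$.*

*(iii) For parallel schemes with $n$ rounds, the optimal error lies between $\gamma_n/(4n)$ and $\gamma_n/n$.*

*All the lower bounds hold even for functions with a common minimizer in $B$.*

*Proof.* **Step 1.** *The upper bounds.*

Given a schedule, use Lemma 2.3 with the function (3.2) and $\tau=2/T$. If $s_t$ is the subgradient of $g_{i_t}$ returned at $x_t$, put $\phi_t=T\alpha_ts_t/(2N)\in B^*$. Output a minimizer $w$ in (3.2). For $z\in B$, convexity and the Lipschitz condition give
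$$\tau\sum_t\langle\phi_t,x_t-z\rangle\ge\frac1N\sum_ig_i(w_i)-g(z)\ge g(w)-S-g(z).$$
By (2.3), the error is at most $\sigma+2\gamma_T/T$. The estimates of $\sigma$ in (3.4) and (3.10) give the upper bounds in (i) and (ii).

For (iii), use Lemma 2.3 with $S=0$, $T=n$ and $\tau=1/n$. Let $\phi_t$ be the mean of the $N$ subgradients at $x_t$, and output the mean of the $x_t$.

**Step 2.** *The lower bounds involving $\beta_n$ and $\beta_n^+$.*

Repeat Step 3 of Theorem 3.1 with $g_i=\operatorname{dist}(\cdot,C_i)$. A repeated request receives its earlier answer. A new request $(i,x)$ in round $r$ receives the value $\operatorname{dist}(x,C_i^r)$ and a functional $\phi\in B^*$, which is recorded, such that
$$\langle\phi,x\rangle-\max_{C_i^r}\phi=\operatorname{dist}(x,C_i^r).$$
The affine function $\langle\phi,\cdot\rangle-\max_{C_i}\phi$ is a minorant of $g_i$. By (3.7), its value at $x$ is $\operatorname{dist}(x,C_i^r)\ge g_i(x)$. So both the value and the subgradient are correct. Since $g(z)=0$, the error on this instance is the mean of the $\delta_i$, and the estimates in Theorems 3.1 and 3.2 apply unchanged.

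**Step 3.** *The lower bounds involving $\gamma$.*

We show that $k$ rounds of finitely many simultaneous evaluations leave an error of at least $\gamma_k/(4k)$. The choices $k=T$ and $k=n$ then complete the proof.

Take the martingale of Lemma 2.4(c) with $L=k+1$ and $\zeta<\gamma_k/(2k)$. Let $p'=p/(p-1)$. For $1\le r\le L$, choose an $\mathcal F_r$-measurable, $E^*$-valued function $\chi_r$ with $\|\chi_r\|_{p'}=1$ that norms $V_r-V_{r-1}$. Put
$$\psi_r=\tfrac12\big(\chi_r-\mathbb E(\chi_r\mid\mathcal F_{r-1})\big).$$
These are martingale differences with $\|\psi_r\|_{p'}\le1$ and $\mathbb E\langle\psi_r,V_L\rangle\ge\zeta/2$.

Realize $\mathcal F_0$ arbitrarily, and regard the output as the only point of round $k+1$. Once the points of round $r$ are known, apply Lemma 2.5 in $L^{p'}([0,1];E^*)$ so that $\widetilde\psi_r\in B^*$ vanishes at all points requested so far. Answer each new request, whatever its index, with the value and a subgradient of
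$$g^{(r)}(x)=\max_{1\le s\le r}\big(\zeta/2-\langle\widetilde\psi_s,x\rangle\big)_+ .$$
Finally, let every $g_i$ equal $g^{(L)}$. At a point of round $r$, all terms with $s\ge r$ equal $\zeta/2$. Hence $g^{(r)}$ is a minorant of $g^{(L)}$ that agrees with it at this point, and the answers are correct. We have $g^{(L)}(w)\ge\zeta/2$, while $g^{(L)}$ vanishes at $\widetilde V_L\in B$. Let $\zeta$ tend to $\gamma_k/(2k)$. ∎

Superreflexive spaces without the UMD property go back to Pisier (see [19,22]). The following example has a prescribed growth of $\beta_n$.

**Example 3.4.** Let $p=2$ and $0<\theta<1$. There is a uniformly convex space $E$ with
$$\tfrac12n^{1-\theta}\le\beta_n\le(2n)^{1-\theta},\qquad n\ge1. \tag{3.11}$$
By Theorem 3.1, $e(N,n)$ has exact order $n^{-\theta}$ in $L^2([0,1];E)$, for every admissible $f$ and every $N\ge2$.

To construct $E$, fix $k$ and consider the complex coordinate space whose unit vectors $\mathbf e_a$ are indexed by the sign strings $a$ of length less than $k$. For $\varepsilon\in\{-1,1\}^k$, put
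$$d_j(\varepsilon)=\varepsilon_j\mathbf e_{(\varepsilon_1,\dots,\varepsilon_{j-1})},\qquad M(\varepsilon)=\sum_{j=1}^kd_j(\varepsilon),\qquad\xi(\varepsilon)=\sum_{j=1}^k(-1)^jd_j(\varepsilon).$$
If $\varepsilon$ and $\varepsilon'$ first differ at place $s$, then the coordinate pairing is
$$\langle M(\varepsilon),\xi(\varepsilon')\rangle=\sum_{j<s}(-1)^j-(-1)^s .$$
If they are equal, it is $\sum_{j\le k}(-1)^j$. In both cases, its modulus is at most $2$. Define
$$|x|_1=k^{-1/2}\|x\|_{\ell^2},\qquad|x|_0=\max\Big\{|x|_1,\ \tfrac12\max_\varepsilon|\langle x,\xi(\varepsilon)\rangle|\Big\}.$$
Let $E_k$ be the complex interpolation space of exponent $\theta$ between $|\cdot|_0$ and $|\cdot|_1$ (see [24]). Let $E$ be the $\ell^2$-sum of the $E_k$, regarded as a real space.

The vector $M(\varepsilon)$ has norm at most one in both endpoint spaces, hence in $E_k$. The functional $\langle\cdot,\xi(\varepsilon)\rangle$ has endpoint norms at most $2$ and $k$, so its norm on $E_k$ is at most $2k^\theta$. It takes the value $k$ at $\xi(\varepsilon)$. Thus $\|\xi(\varepsilon)\|_{E_k}\ge k^{1-\theta}/2$, and the choice $k=n$ gives the lower bound in (3.11).

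An alternating transform with $n$ differences has norms at most $2n$ and $1$ on the two endpoint $L^2$ spaces. Complex interpolation commutes with vector-valued $L^2$ spaces and with $\ell^2$-sums, so the upper bound follows. For the same reason, $E$ is a complex interpolation space with one Hilbert endpoint, and every such space is uniformly convex [25].

**Remark 3.5.** Let $X=L^p[0,1]$ and $q=\max\{2,p\}$. Sums of independent signs (for $p\le2$) and disjointly supported differences (for $p\ge2$) show that $\gamma_n\ge n^{1-1/q}$. By (2.2) and Theorem 3.3, composite subgradient schemes with $m=1$ have optimal error of order $1/n+(Nn)^{-1/q}$, and no other order of evaluation improves this rate. Parallel schemes with the same number of evaluations have optimal error of order $n^{-1/q}$.

**Remark 3.6.** Geiss [26] showed that, for $p=2$, the UMD constant is not bounded by an absolute multiple of the randomized one. By Theorems 3.1 and 3.2, for suitable $E$, $n$ and $N$, changing the order from pass to pass therefore improves on every composite scheme by an arbitrarily large factor.

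**Remark 3.7.** The upper bounds in Theorems 3.1 and 3.2 hold in every superreflexive space $X$, and those in Theorem 3.3(i) and (iii) hold in every reflexive $X$, with the martingale constants of $X$. The lower bounds use the Bochner structure through Lemma 2.5. We do not claim that the UMD property is necessary for the rate $1/n$ in $E$ itself. The lower bounds for resolvents apply to (1.2) with any parameters and any prescribed errors $e_n$, and their proofs remain valid if the scheme selects a new admissible $f$ at every evaluation.
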